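# Honest Intervals for Counts with Zero Inflation and Outliers: Exact Length under the Rescaled Beta Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamura, Irie and Sugasawa absorb excess zeros and large counts with a multiplicative error that equals one for clean observations and has a rescaled beta distribution otherwise. We ask how short an interval can be when their model is true, if it must retain its coverage under every error distribution that contaminates at most a fraction $\bar s$ of the data. We treat log-linear regression with a bounded nondegenerate design, a compact parameter set, known dispersion, and a true contamination fraction in $(0,\bar s)$. We determine the smallest expected length asymptotically, including the constant. For a log rate, it is of order $(\log n)^{-3/4}$ with Poisson counts, but of the smaller order $(\log n)^{-3/2}$ with negative binomial counts of fixed shape. The constant involves the true contamination density only through its value at one. An explicit procedure attains the bound without knowing this density. Any interval of smaller order has worst-case coverage tending to zero.

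## 1 Introduction

Excess zeros and isolated large counts can both be described by multiplying a few Poisson rates by unknown factors. Hamura, Irie and Sugasawa (2025), hereafter HIS, give the factor the distribution $(1-s)\delta_1+sH$, where $H$ is the rescaled beta (RSB) density
$$
\pi_{\rm RSB}(\eta;a,b)=\frac{1}{B(a,b)}\,\frac{\{\log(1+\eta)\}^{a-1}}{(1+\eta)\{1+\log(1+\eta)\}^{a+b}},\qquad \eta>0 .
$$
With the point mass replaced by a concentrated gamma density, they give conditions under which the posterior discards counts that tend to infinity. Pia and Vanhatalo (2026) study the corresponding question for diverging covariates. Both analyses keep the sample size fixed.

HIS emphasize that their method needs no model for the mechanism behind the outliers. The natural strengthening of their guarantee would be an interval that is *honest*, meaning that it covers the parameter whatever $H$ is, and that is still short when the RSB model is correct. How short it can be is the subject of this paper.

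The closest results concern Gaussian data in which a fraction $s$ of the means is shifted. Cai and Jin (2010) found minimax estimation rates for smooth shift distributions, and Kotekal and Gao (2024) did so for arbitrary shifts. Diakonikolas et al. (2026) treat other location families. Wang, Chai and Gao (2026) showed that honest Gaussian intervals with known variance have optimal length of order $(\log n)^{-1/2}$ for fixed $s\in(0,1/2)$. These are worst-case results without exact constants, and they do not give the best length at a specified contaminated model. They also use a convolution structure that counts lack. For count mixtures, logarithmic rates are known for estimating a smooth mixing density (Hengartner, 1997; Roueff and Rydén, 2005), which is a different target.

We find the best length at the RSB model itself, with its constant, for regression without random effects and with known dispersion. If the errors are identically distributed, as in HIS, and the counts are Poisson, the smallest expected length of an honest $1-\alpha$ interval for a log rate is asymptotic to
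$$
2(1-\alpha)\left\{\frac{24\pi\, s_0H(1)\,(\bar s-s_0)}{(1-s_0)(1-\bar s)}\right\}^{1/2}(\lambda_*\log n)^{-3/4}.
$$
Here $s_0>0$ is the true contamination fraction, $\bar s\in(s_0,1)$ is the fraction guarded against, and $\lambda_*$ is the largest clean rate. For negative binomial counts with fixed shape $\nu$, the exponent doubles, and our formula covers the transition at $\nu\asymp\log n$. If the error distribution may vary across observations, the same orders hold for every coefficient, under a condition on the design.

Several ideas are borrowed. Measuring length at one model while requiring coverage over a class follows Pratt (1961) and Cai, Low and Xia (2013). Matching Fourier transforms on an interval is the lower-bound device of Cai and Jin (2010) and Kotekal and Gao (2024). Testing a candidate value through positivity of the remaining mixing measure is due to Wang, Chai and Gao (2026). The link between the largest possible atom and a quadratic minimization is classical in moment problems (Akhiezer, 1965). Our contributions are a sharp frequency cutoff for count mixtures and the resulting exact lengths.

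Section 2 gives the frequency cutoff. Section 3 describes the model, the intervals and the main theorems. Section 4 evaluates the formulas, and Section 5 discusses their scope. Complete proofs are in the Supplementary Material.

**Notation.** ${\rm Po}(\lambda)$ is the Poisson distribution and ${\rm Ga}(a,b)$ is the gamma distribution with mean $a/b$. A finite signed measure $\tau$ has total variation norm $\|\tau\|$ and Fourier transform $\hat\tau(\omega)=\int e^{{\rm i}\omega r}\tau(dr)$. We write ${\rm sinc}\,r=(\sin r)/r$, and $|I|$ for the length of an interval.

## 2 Count mixtures on the variance-stabilizing scale

Let $y\mid\gamma\sim{\rm Po}(\gamma\theta)$ with $\gamma\sim{\rm Ga}(\nu,\nu)$. The value $\nu=\infty$ stands for $\gamma=1$. We use the variance-stabilizing parameter $r$ (Anscombe, 1948), defined by
$$
\theta(r)=\nu\sinh^2\frac{r}{2\sqrt\nu}\quad(\nu<\infty),\qquad \theta(r)=\frac{r^2}{4}\quad(\nu=\infty).
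$$
Let $\theta^{-1}$ be the nonnegative inverse. The probability of the count $y$ is an even function $q_y(r)$ of $r\in\mathbb R$. For finite $\nu$, with $(\nu)_y=\Gamma(\nu+y)/\Gamma(\nu)$,
$$
q_y(r)=\frac{(\nu)_y}{y!}\,\zeta^{2y}(1-\zeta^2)^\nu,\qquad \zeta=\tanh\frac{r}{2\sqrt\nu}.
$$

Although this is not a location family, $\cos(\omega r)$ has an unbiased estimator $T_\omega(y)$. It is defined, for $\nu<\infty$ and $\nu=\infty$ respectively, by
$$
\sum_{y\ge0}\frac{(\nu)_y}{y!}T_\omega(y)\zeta^{2y}=\frac{\cos(2\omega\sqrt\nu\,{\rm artanh}\,\zeta)}{(1-\zeta^2)^{\nu}},
\qquad
\sum_{y\ge0}T_\omega(y)\frac{\theta^y}{y!}=e^\theta\cos(2\omega\sqrt\theta). \tag{1}
$$
These are normalized Meixner–Pollaczek and Hermite polynomials in $\omega$. By construction, $\sum_yT_\omega(y)q_y(r)=\cos(\omega r)$.

Define the cutoff $\Omega_n>0$ by
$$
L(\Omega_n)=\tfrac12\log n,\qquad L(\omega)=\int_0^\omega\sqrt\nu\,\arctan\frac{t}{\sqrt\nu}\,dt, \tag{2}
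$$
with $L(\omega)=\omega^2/2$ when $\nu=\infty$. Since $L$ increases with $\nu$, we have $\sqrt{\log n}\le\Omega_n=O(\log n)$ when $\nu$ is bounded away from zero.

**Theorem 1.** *Let $\nu\in[\nu_0,\infty]$ with $\nu_0>0$. Let $0<\varepsilon<1$ and $n\ge8$.*

*(i) There is a constant $C$, depending only on $\nu_0$, such that for $|\omega|\le(1-\varepsilon)\Omega_n$,*
$$
\sup_y|T_\omega(y)|\le C\varepsilon^{-1}(1+|\omega|)\,n^{(1-\varepsilon)/2}.
$$

*(ii) Suppose $\hat\tau(\omega)=0$ for $|\omega|\le(1+\varepsilon)\Omega_n$. Then there is a positive measure $\varpi$ such that*
$$
\Big|\int q_y\,d\tau\Big|\le\int q_y\,d\varpi\ \text{ for all }y,\qquad \|\varpi\|\le C_\varepsilon\|\tau\|\,n^{-1/2-\varepsilon/4},
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

Thus frequencies below the cutoff can be estimated from $n$ counts, however large the outliers are. Frequencies above it change the distribution of a count by $o(n^{-1/2})$ in total variation.

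## 3 Honest intervals under the RSB model

### 3.1 Settings and models

For $i=1,\dots,n$, let
$$
y_i\mid\eta_i,\gamma_i\sim{\rm Po}(\eta_i\gamma_ie^{x_i^\top\beta}),\qquad\gamma_i\sim{\rm Ga}(\nu,\nu),
$$
independently, with all $\eta_i\in[0,\infty)$ and $\gamma_i$ independent. Excess zeros correspond to $\eta_i=0$. The parameter $\beta$ lies in a known compact set $\mathcal B\subset\mathbb R^p$, and the target is $c^\top\beta$ for a fixed $c\ne0$.

Fix $\bar s\in(0,1)$. We consider two classes of distributions of the data.

- In $\mathcal P^{\rm com}(\beta)$, the $\eta_i$ have a common distribution with $\Pr(\eta_i\ne1)\le\bar s$. This is the mixture of HIS with $H$ unspecified.
- In $\mathcal P^{\rm gen}(\beta)$, their distributions may differ, subject to $n^{-1}\sum_i\Pr(\eta_i\ne1)\le\bar s$.

An interval $I$, possibly randomized or empty, is honest for $\mathcal P$ at level $1-\alpha$ if $P(c^\top\beta\in I)\ge1-\alpha$ for all $\beta\in\mathcal B$ and $P\in\mathcal P(\beta)$. For fixed $\alpha\in(0,1)$, we study
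$$
\ell_n(\mathcal P)=\inf\{E_0|I|:\ I\text{ is honest for }\mathcal P\text{ at level }1-\alpha\},
$$
where $E_0$ is expectation under the true distribution $P_0$. The following assumptions hold throughout.

**(A1)** The $x_i$ are deterministic. Their empirical distribution converges weakly to a distribution $G$ whose support is compact and contains every $x_i$.

**(A2)** The shape $\nu=\nu_n$ is known, and $\nu_n\to\nu_*\in(0,\infty]$.

**(A3)** Under $P_0$, the parameter is an interior point $\beta_0$ of $\mathcal B$, and $\eta_i\sim(1-s_0)\delta_1+s_0H$ with $0<s_0<\bar s$. The density $H$ is continuous on $(0,\infty)$ and bounded below by a positive multiple of some RSB density.

In particular, $H$ may be any RSB density with $a,b>0$.

### 3.2 Construction of the intervals

Put
$$
m_i(\beta)=\theta^{-1}(e^{x_i^\top\beta}),\qquad J_i(\beta)=(e^{-x_i^\top\beta}+1/\nu)^{-1/2},\qquad \sigma=\tfrac12\{1-(\log n)^{-1/2}\}\Omega_n .
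$$
The derivative of $m_i$ with respect to $x_i^\top\beta$ is $J_i$. Let $\mathcal B_n\subset\mathcal B$ be a $1/n$-net with $O(n^p)$ points, and let $\mathcal Z_n=\{j/n:1\le j\le n\log n\}$.

Consider a candidate $\beta\in\mathcal B_n$ and tuning values $(\tilde\beta,z)\in\mathcal B_n\times\mathcal Z_n$. For observation $i$, set
$$
m'=m_i(\beta),\quad m=m_i(\tilde\beta),\quad \rho=z\sigma J_i(\tilde\beta),\quad \xi={\rm sinc}\{\sigma(m'-m)\}.
$$
With $S_m(r)={\rm sinc}\{\sigma(r-m)\}$, define
$$
f(r)=\frac{(1+\rho)S_{m'}(r)-\rho\xi S_m(r)}{1+\rho(1-\xi^2)},\qquad F_i(r)=f(r)^2+f(-r)^2. \tag{3}
$$
Then $F_i\ge0$, and $F_i(m')\ge f(m')^2=1$.

Each $S_m$ is the Fourier transform of a complex measure of norm one on $[-\sigma,\sigma]$. Hence $F_i(r)=\int\cos(\omega r)\psi_i(d\omega)$ for a real measure $\psi_i$ on $[-2\sigma,2\sigma]$ with $\|\psi_i\|\le2(1+2\rho)^2$. The statistic $\widetilde F_i(y)=\int T_\omega(y)\psi_i(d\omega)$ is unbiased for $F_i(r)$. If the candidate is correct, the mean of $\widetilde F_i(y_i)$ is therefore at least $\Pr(\eta_i=1)$.

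**Algorithm 1** (for $\mathcal P^{\rm gen}$). Let $\mathcal I=\{1,\dots,n\}$.

- Retain $\beta\in\mathcal B_n$ if, for every $(\tilde\beta,z)\in\mathcal B_n\times\mathcal Z_n$,
$$
\frac1{\#\mathcal I}\sum_{i\in\mathcal I}\widetilde F_i(y_i)\ge1-\bar s-\frac2{\log n}. \tag{4}
$$
- Report the smallest interval $\hat I_n$ containing $c^\top\beta\pm|c|/n$ for all retained $\beta$.

**Algorithm 2** (for $\mathcal P^{\rm com}$). Make two changes to Algorithm 1.

- In (4), let $\mathcal I$ consist of $\lceil n/\log n\rceil$ indices with the largest values of $x_i^\top\tilde\beta$.
- With $\bar x=n^{-1}\sum_i x_i$ and $\lambda_-=\min_{i\le n,\,\beta\in\mathcal B}e^{x_i^\top\beta}$, also require
$$
\Big|\frac1n\sum_{i=1}^n(x_i-\bar x)\big(1-\lambda_-e^{-x_i^\top\beta}\big)^{y_i}\Big|\le n^{-1/3}. \tag{5}
$$

Neither algorithm uses $\beta_0$, $s_0$ or $H$.

### 3.3 Theoretical optimality properties

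We begin with identically distributed errors. Let $\lambda_*=\max_{x\in{\rm supp}\,G}e^{x^\top\beta_0}$ and
$$
K=\frac{24\pi\,s_0H(1)\,(\bar s-s_0)}{(1-s_0)(1-\bar s)} .
$$

**Theorem 2.** *Assume (A1)–(A3). Suppose that the first coordinates of $c$ and of every $x_i$ equal one, and that the other covariates, if any, have a nonsingular covariance matrix under $G$. Let $\mathcal P=\mathcal P^{\rm com}$ and*
$$
\kappa=\sqrt K\,(1/\lambda_*+1/\nu_*)^{3/4}.
$$
*Then*
$$
\Omega_n^{3/2}\,\ell_n(\mathcal P)\to2(1-\alpha)\kappa. \tag{6}
$$
*For large $n$, the interval of Algorithm 2 is honest at level $1-1/n$. Moreover,*
$$
\Omega_n^{3/2}(\hat I_n-c^\top\beta_0)\to[-\kappa,\kappa], \tag{7}
$$
*in the sense that the endpoints converge in $P_0$-probability.*

The theorem covers the intercept and the log rate at any covariate value. The factor $1-\alpha$ in (6) is attained by reporting the empty set, in place of $\hat I_n$, with probability close to $\alpha$.

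The proof shows that (5) confines the slopes to a range of order $n^{-1/3}$, so they face no logarithmic barrier in this class. They do face one when the contamination may vary across observations. Define
$$
g(x)=\frac{(1-s_0)(e^{-x^\top\beta_0}+1/\nu_*)^{-3/2}}{24\pi\,s_0H(1)},\qquad
s(t)=1-\int\frac{1-s_0}{1+g(x)(x^\top t)^2}\,G(dx).
$$
The proofs identify $s(t)$ as the contamination fraction needed to make $\beta_0+t\Omega_n^{-3/2}$ indistinguishable from the truth.

**Theorem 3.** *Assume (A1)–(A3). Suppose that $G(\{x:x^\top e=0\})<(1-\bar s)/(1-s_0)$ for every $e\ne0$. Then*
$$
\kappa=\max\{c^\top t:\ s(t)\le\bar s\}
$$
*is finite and positive, and (6) holds for $\mathcal P=\mathcal P^{\rm gen}$. The interval of Algorithm 1 is honest at level $1-1/n$ for large $n$ and satisfies (7).*

There is an informal explanation of the exponent $3/2$. Splitting the clean atom into two atoms a distance $\Delta$ apart, with the same center of mass, changes the Fourier transform at the cutoff by about $\Delta^2\Omega_n^2$. The contamination can cancel this change by rearranging its mass within distance $1/\Omega_n$ of the atom. That mass is of order $s_0H(1)/\Omega_n$, which gives $\Delta^2\asymp s_0H(1)\Omega_n^{-3}$.

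Intervals of smaller order lose all coverage.

**Proposition 1.** *In the setting of Theorem 2 or Theorem 3, let $I_n$ be any intervals with $\Omega_n^{3/2}|I_n|\to0$ in $P_0$-probability. Then*
$$
\inf_{\beta\in\mathcal B}\ \inf_{P\in\mathcal P(\beta)}P(c^\top\beta\in I_n)\to0 .
$$

This applies to every credible interval that shrinks at a polynomial rate under the RSB model, whatever prior and working likelihood produced it.

## 4 Illustrations

### 4.1 Poisson and negative binomial counts

Solving (2) gives the following asymptotic forms in Theorem 2.

| Dispersion | $\Omega_n$ | Half-length $\kappa\,\Omega_n^{-3/2}$ |
|---|---|---|
| Poisson, or $\nu/\log n\to\infty$ | $\sqrt{\log n}$ | $\sqrt K\,(\lambda_*\log n)^{-3/4}$ |
| $\nu$ fixed, or $\nu/\log n\to0$ | $\log n/(\pi\sqrt\nu)$ | $\sqrt K\,(1+\nu/\lambda_*)^{3/4}(\pi/\log n)^{3/2}$ |

The default choice $a=b=1/2$ of HIS gives $24\pi H(1)\approx8.51$. With $s_0=0.1$ and $\bar s=0.2$, we get $\sqrt K\approx0.344$. To halve the leading term, $n$ must be replaced by about $n^{2.52}$ for Poisson counts and $n^{1.59}$ for fixed $\nu$.

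The noisier counts thus eventually give the shorter interval. This is possible because the gamma factor acts before Poisson sampling, so a negative binomial count is not a randomized function of the corresponding Poisson count. HIS approximate the Poisson likelihood by a negative binomial one with a large shape. For honest inference, the two models agree to first order when $\nu/\log n\to\infty$, but not for any fixed $\nu$.

### 4.2 A small allowance for additional contamination

In Theorem 3, let $\Sigma=\int g(x)xx^\top G(dx)$. Near the origin, $s(t)-s_0=(1-s_0)t^\top\Sigma t+O(|t|^4)$. Therefore
$$
\kappa^2\sim\frac{\bar s-s_0}{1-s_0}\,c^\top\Sigma^{-1}c\qquad\text{as }\bar s\downarrow s_0 .
$$
The matrix $\Sigma$ is proportional to the Fisher information matrix of the clean model with its weights raised to the power $3/2$. Any fixed allowance above the true contamination fraction already forces a logarithmic length.

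## 5 Concluding remarks

The spike of the RSB density at zero and its heavy tail govern the treatment of extreme observations. Neither enters the optimal length, which depends on $H$ only through $H(1)$. Our results do not conflict with the theorems of HIS. They measure exactly the cost of extending the protection from extreme contamination to arbitrary multiplicative contamination.

We have not treated random effects or unknown dispersion, and the faster negative binomial rate uses knowledge of $\nu$. The algorithms serve to prove attainability. We make no claim about their performance, or about the accuracy of the limits, at moderate sample sizes.

---

# Supplementary Material

The letter $C$ denotes positive constants that do not depend on $n$, $i$ or $y$.

## S1 Proof of Theorem 1

Let $M(v)=\cos(v/\sqrt\nu)^{-\nu}$ for $|v|<\pi\sqrt\nu/2$, and let $M(v)=e^{v^2/2}$ if $\nu=\infty$. Differentiation shows that $L(\omega)=\max_v\{v\omega-\log M(v)\}$, with maximizer $v=L'(\omega)$. Hence
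$$
e^{v\Omega_n}\le\sqrt n\,M(v),\quad\text{with equality at }v=L'(\Omega_n). \tag{S1}
$$
For $|\zeta|<1$, let $\vartheta={\rm Im}(2\,{\rm artanh}\,\zeta)=\arg\{(1+\zeta)/(1-\zeta)\}\in(-\pi/2,\pi/2)$. Then
$$
\cos\vartheta=\frac{1-|\zeta|^2}{|1-\zeta^2|},\qquad\tan\vartheta=\frac{2\,{\rm Im}\,\zeta}{1-|\zeta|^2}. \tag{S2}
$$

**Part (i).** Since $T_\omega(0)=1$, we may assume $y\ge1$. First let $\nu<\infty$. The first generating function in (1) is the even part of
$$
\Phi(\zeta)=(1-\zeta^2)^{-\nu}\exp(2{\rm i}\omega\sqrt\nu\,{\rm artanh}\,\zeta),
\qquad\text{and}\qquad
\frac{\Phi'(\zeta)}{\Phi(\zeta)}=\frac{2\nu\zeta+2{\rm i}\omega\sqrt\nu}{1-\zeta^2}.
$$
Put $\chi=y/(y+\nu)$ and $\zeta=\sqrt\chi\,e^{{\rm i}\varphi}$. Using (S2), and (S1) with $v=\sqrt\nu|\vartheta|$, we obtain
$$
|\Phi'(\zeta)|\le2\sqrt\nu\,(\sqrt{\nu\chi}+|\omega|)\,(1-\chi)^{-\nu-1}\,n^{(1-\varepsilon)/2}(\cos\vartheta)^{1+\varepsilon\nu}.
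$$
For $0\le\varphi\le\pi/2$, (S2) gives $\tan\vartheta\ge4\sqrt\chi\,\varphi/\{\pi(1-\chi)\}$. By symmetry, the average of $(\cos\vartheta)^{1+\varepsilon\nu}$ over the circle is at most
$$
\frac{1-\chi}{2\sqrt\chi}\int_0^\infty(1+u^2)^{-(1+\varepsilon\nu)/2}du\le\frac{C(1-\chi)}{\varepsilon\sqrt{\nu\chi}}.
$$
Here we used that the integral equals $\int_0^\infty(\cosh t)^{-\varepsilon\nu}dt\le C\{(\varepsilon\nu)^{-1}+(\varepsilon\nu)^{-1/2}\}$.

Cauchy's formula for the coefficient of $\zeta^{2y-1}$ in $\Phi'$ now yields
$$
y\,\frac{(\nu)_y}{y!}\chi^y(1-\chi)^\nu\,|T_\omega(y)|\le C\varepsilon^{-1}(\sqrt{\nu\chi}+|\omega|)\,n^{(1-\varepsilon)/2}.
$$
By Stirling's formula, the factor multiplying $|T_\omega(y)|$ is
$$
\frac{\Gamma(y+\nu)}{\Gamma(y)\Gamma(\nu)}\,\frac{y^y\nu^\nu}{(y+\nu)^{y+\nu}}\ge\frac{\sqrt{\nu\chi}}{C}.
$$
Since $\nu\chi\ge\nu_0/(1+\nu_0)$, the claim follows for finite $\nu$.

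For the Poisson case, substitute $\zeta^2=\theta/\nu$ and let $\nu\to\infty$. The first generating function in (1) converges to the second locally uniformly in $\theta\in\mathbb C$, so the coefficients converge. The cutoff for finite $\nu$ is at least the Poisson cutoff, so the bound passes to the limit.

**Part (ii).** Let $v=L'(\Omega_n)$ and $\Omega'=(1+\varepsilon)\Omega_n$. By (S1), $v\Omega_n\ge\frac12\log n>1$. The function $q_y$ is analytic on a neighborhood of the strip $|{\rm Im}\,r|\le v$. For real $t$ and $|u|\le v$,
$$
|q_y(t+{\rm i}u)|=M(u)\,q_y(\tilde r(t,u)), \tag{S3}
$$
where $\tilde r$ is real, even in $u$, and independent of $y$. For finite $\nu$, this follows from (S2) on taking
$$
\tanh\frac{\tilde r}{2\sqrt\nu}=\Big|\tanh\frac{t+{\rm i}u}{2\sqrt\nu}\Big|.
$$
For $\nu=\infty$, take $\tilde r=|t+{\rm i}u|$.

In particular, $q_y$ is bounded on the strip. The Poisson integral formula for the strip gives
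$$
q_y(r)=\int k(t-r)\,\frac{q_y(t+{\rm i}v)+q_y(t-{\rm i}v)}2\,dt,\qquad k(t)=\frac1{2v}\,{\rm sech}\frac{\pi t}{2v},
$$
where $\hat k(\omega)={\rm sech}(v\omega)$. By (S3), the required inequality holds when $\varpi$ is the image of $M(v)|k*\tau|(t)\,dt$ under $t\mapsto\tilde r(t,v)$.

It remains to bound its mass. On $[0,\Omega']$, replace $\hat k$ by its tangent line at $\Omega'$, and extend evenly. Since $v\Omega'>1$, the resulting continuous function is convex on $[0,\infty)$ and decreases to zero. By Pólya's criterion, it is the Fourier transform of a positive measure $k_1$. Its value at zero gives $\|k_1\|\le2(1+v\Omega')e^{-v\Omega'}$.

The hypothesis on $\hat\tau$ implies $k*\tau=k_1*\tau$. By the equality in (S1),
$$
\|\varpi\|\le2\|\tau\|\,n^{-1/2}(1+2v\Omega_n)e^{-\varepsilon v\Omega_n}\le C_\varepsilon\|\tau\|\,n^{-1/2-\varepsilon/4}.\qquad\square
$$

## S2 Lemmas

Write $A=1-s_0$, $\lambda_i=e^{x_i^\top\beta_0}$, $m_i=m_i(\beta_0)$ and $J_i=J_i(\beta_0)$. By (A1) and (A2), all $m_i(\beta)$ and $J_i(\beta)$ with $\beta\in\mathcal B$ lie in a fixed compact subset of $(0,\infty)$.

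Under $P_0$, the variable $R_i=\theta^{-1}(\eta_i\lambda_i)$ has distribution $A\delta_{m_i}+s_0h_i(r)\,dr$ on $(0,\infty)$, where
$$
h_i(r)=H\{\theta(r)/\lambda_i\}\,\theta'(r)/\lambda_i,\qquad w_i:=s_0h_i(m_i)=s_0H(1)/J_i .
$$
The density is jointly continuous in $(r,\lambda_i,1/\nu)$. The $h_i$ are therefore uniformly bounded and equicontinuous on compact subsets of $(0,\infty)$.

**Lemma S1.** *Let $r_y=\theta^{-1}(y)$.*

*(a) The function $q_y$ is maximized at $r_y$, and $q_y(r)\ge e^{-2}q_y(r_y)$ for $r_y\le r\le r_y+2$.*

*(b) If $|r|\le\bar r$, then $\sum_{y:\,r_y>\bar r}q_y(r)\le e^{-(\bar r-|r|)^2/2}$.*

*(c) There is $N_0>0$ such that $h_i(r)\ge C^{-1}\min(r,1/r)^{N_0}$ for all $r>0$.*

*Proof.* For $r>0$, we have $\theta'=(\theta+\theta^2/\nu)^{1/2}$, so
$$
\partial_r\log q_y(r)=\{y-\theta(r)\}/\theta'(r).
$$
This has the sign of $r_y-r$. By convexity of $\theta$, it is at least $r_y-r$. Integration proves (a). It also gives $q_y(r)\le e^{-(\bar r-r)^2/2}q_y(\bar r)$ for $0\le r\le\bar r<r_y$, and summing over $y$ proves (b).

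For (c), write $h_i(r)=\eta H(\eta)\theta'(r)/\theta(r)$ with $\eta=\theta(r)/\lambda_i$. By (A3), for some $a,b>0$,
$$
\eta H(\eta)\ge C^{-1}\min(\eta,1)^a\{1+\log(1+\eta)\}^{-1-b}.
$$
Moreover, $\theta(r)\ge r^2/4$, $\theta'(r)/\theta(r)\ge2/r$ and $\log\{1+\theta(r)\}\le Cr$. Hence $N_0=\max(2a,2+b)$ suffices. $\square$

The next lemma constructs the alternatives. It uses the following extension theorem of Krein (1940). Let $\phi$ be continuous on $[-\Omega,\Omega]$, and suppose that $\sum_{j,l}u_j\bar u_l\,\phi(\omega_j-\omega_l)\ge0$ for all finite collections $u_j\in\mathbb C$ and $\omega_j\in[-\Omega/2,\Omega/2]$. Then $\phi$ is the restriction of the Fourier transform of a finite positive measure on $\mathbb R$.

**Lemma S2.** *Let $s(t)<\bar s$ and $\beta_n=\beta_0+t\Omega_n^{-3/2}$. For large $n$, there are $P_n\in\mathcal P^{\rm gen}(\beta_n)$ with $\|P_n-P_0\|\to0$. If all $x_i$ are equal, one can take $P_n\in\mathcal P^{\rm com}(\beta_n)$.*

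*Proof.* Fix a small $\varepsilon\in(0,1)$ and an integer $N$ with $(2N-2)\varepsilon>4N_0$. Constants in this proof may depend on $\varepsilon$ and $N$.

*Step 1: a band-limited part of the contamination.* Define
$$
B_i(r)=\sqrt{(1-\varepsilon)w_i}\;(r/m_i)^N\,{\rm sinc}^{2N}\{k(r-m_i)\}.
$$
We claim that, for a sufficiently large fixed $k$,
$$
B_i(r)^2+B_i(-r)^2\le s_0h_i(r)\qquad(r>0). \tag{S4}
$$
By equicontinuity, there is a fixed $\delta\in(0,\inf m_i)$, independent of $k$, such that $B_i(r)^2\le(1-\varepsilon/2)s_0h_i(r)$ for $|r-m_i|\le\delta$. For every other real $r\neq0$,
$$
B_i(r)^2\le Ck^{-4N}\min(|r|,1/|r|)^{2N},
$$
with $C$ independent of $k$. By Lemma S1(c), this is at most $(\varepsilon/2)s_0h_i(|r|)$ for large $k$. This proves (S4).

Let $\mu_i=A\delta_{m_i}+B_i(r)^2dr$ on $\mathbb R$. Its moment of order $2N-2$ is bounded uniformly in $i$ and $n$.

*Step 2: moving the atom.* Put $\Omega'=(1+\varepsilon)\Omega_n$, $\sigma'=\Omega'/2+2Nk$, $m_i'=m_i(\beta_n)$ and $\Delta_i=m_i'-m_i$.

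Let $f(r)=\sum_ju_je^{{\rm i}\omega_jr}$ be a finite sum with $|\omega_j|\le\Omega'/2$. The product $fB_i$ is square integrable and entire of exponential type at most $\sigma'$. By the Paley–Wiener theorem, its Fourier transform is supported in $[-\sigma',\sigma']$. Fourier inversion and the Cauchy–Schwarz inequality give
$$
\sup_r|(fB_i)'(r)|^2\le\frac{\sigma'^3}{3\pi}\int|fB_i|^2dr .
$$
Consequently,
$$
|f(m_i')B_i(m_i')|\le|f(m_i)|B_i(m_i)+|\Delta_i|\Big(\frac{\sigma'^3}{3\pi}\int|fB_i|^2dr\Big)^{1/2}.
$$
A second use of Cauchy–Schwarz yields
$$
A_i'\,|f(m_i')|^2\le\int|f|^2d\mu_i,\qquad
A_i':=\frac{B_i(m_i')^2}{B_i(m_i)^2/A+\Delta_i^2\sigma'^3/(3\pi)} .
$$
This is the hypothesis of Krein's theorem for $\phi(\omega)=\hat\mu_i(\omega)-A_i'e^{{\rm i}\omega m_i'}$. Hence there is a positive measure $\mu_i'\ge A_i'\delta_{m_i'}$ with $\hat\mu_i'=\hat\mu_i$ on $[-\Omega',\Omega']$. Because the transforms agree near zero, $\mu_i'$ and $\mu_i$ have the same mass and the same moment of order $2N-2$.

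By (S4), the image of $\mu_i$ under $r\mapsto|r|$ is dominated by the distribution of $R_i$. Subtract this image and add the image of $\mu_i'$. The result is a probability distribution on $[0,\infty)$. Draw $R_i'$ from it, independently over $i$, and put $\eta_i=\theta(R_i')e^{-x_i^\top\beta_n}$. This defines a distribution $P_n$ with parameter $\beta_n$ and $\Pr(\eta_i=1)\ge A_i'$. If the $x_i$ are equal, use the same $\mu_i'$ for all $i$.

Uniformly in $i$, we have $\Omega_n^{3/2}\Delta_i=J_ix_i^\top t+o(1)$, and so
$$
A_i'=\frac{A}{1+\frac{(1+\varepsilon)^3}{1-\varepsilon}\,g(x_i)(x_i^\top t)^2}+o(1).
$$
Since $s(t)<\bar s$, a sufficiently small $\varepsilon$ gives $n^{-1}\sum_iA_i'\ge1-\bar s$ for large $n$. Thus $P_n$ belongs to the stated class.

*Step 3: indistinguishability.* Let $p_i(y)$ be the probability function of $y_i$ under $P_0$. Under $P_n$, it is $p_i(y)+d_i(y)$, where $d_i(y)=\int q_y\,d(\mu_i'-\mu_i)$. By Theorem 1(ii) and Lemma S1(a), with $\delta_n=Cn^{-1/2-\varepsilon/4}$,
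$$
\sum_y|d_i(y)|\le\delta_n,\qquad|d_i(y)|\le\delta_n\,q_y(r_y).
$$
Put $\bar r=n^{\varepsilon/(4N_0)}$. If $r_y\le\bar r$, Lemma S1(a) and (c) give
$$
p_i(y)\ge s_0\int_{r_y+1}^{r_y+2}q_yh_i\,dr\ge C^{-1}\bar r^{-N_0}q_y(r_y).
$$
Therefore
$$
\sum_{y:\,r_y\le\bar r}\frac{d_i(y)^2}{p_i(y)}\le C\delta_n^2\,\bar r^{N_0}\le Cn^{-1-\varepsilon/4}.
$$
For the other counts, split the integrals at $|r|=\bar r/2$. Lemma S1(b), the moment bound and the choice of $N$ give
$$
\sum_{y:\,r_y>\bar r}|d_i(y)|\le2e^{-\bar r^2/8}+C\bar r^{-(2N-2)}=o(1/n).
$$
Since $(\sqrt{p+d}-\sqrt p)^2\le\min(d^2/p,|d|)$, the squared Hellinger distance for observation $i$ is $o(1/n)$, uniformly in $i$. Squared Hellinger distance is subadditive over products, so $\|P_n-P_0\|\to0$. $\square$

**Lemma S3.** *For large $n$, under every distribution in $\bigcup_{\beta\in\mathcal B}\mathcal P^{\rm gen}(\beta)$, the following event $\mathcal E_n$ has probability at least $1-1/n$: all averages in (4) are within $1/\log n$ of their means, and all vectors in (5) are within $n^{-1/3}/2$ of their means. Each algorithm is honest at level $1-1/n$ for its class.*

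*Proof.* For all tuning values, $\rho\le C(\log n)^2$, so $\|\psi_i\|\le C(\log n)^4$. Using Theorem 1(i) with $\varepsilon=(\log n)^{-1/2}$ for the second bound, we get
$$
\sup_r|F_i'(r)|\le C(\log n)^5,\qquad\sup_y|\widetilde F_i(y)|\le C(\log n)^6\sqrt n\,e^{-\sqrt{\log n}/2}. \tag{S5}
$$
Each average in (4) has at least $n/\log n$ independent terms. By Hoeffding's inequality, it deviates from its mean by more than $1/\log n$ with probability at most
$$
2\exp\{-C^{-1}e^{\sqrt{\log n}}(\log n)^{-15}\}.
$$
The summands in (5) are bounded, so the corresponding probability there is at most $C\exp(-n^{1/3}/C)$. Both bounds decay faster than every power of $n$, while the number of statistics is polynomial in $n$. This proves the first claim.

Now let $\beta^*$ be the true parameter, and choose $\beta\in\mathcal B_n$ within $1/n$ of it. Since $F_i\ge0$ and $F_i(m_i(\beta))\ge1$, (S5) gives
$$
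E\widetilde F_i(y_i)\ge\Pr(\eta_i=1)F_i(m_i(\beta^*))\ge\Pr(\eta_i=1)-C(\log n)^5/n .
$$
For each algorithm and its class, the average of $\Pr(\eta_i=1)$ over $\mathcal I$ is at least $1-\bar s$. Thus $\beta$ satisfies (4) on $\mathcal E_n$.

If the errors are identically distributed, then
$$
E\big(1-\lambda_-e^{-x_i^\top\beta}\big)^{y_i}=\Lambda\{x_i^\top(\beta^*-\beta)\},\qquad\Lambda(u)=E\exp(-\lambda_-\eta_1\gamma_1e^u). \tag{S6}
$$
Since $|\Lambda'|\le1$ and $\sum_i(x_i-\bar x)=0$, the vector in (5) has mean of norm at most $C/n$. So (5) also holds on $\mathcal E_n$. In both algorithms $\beta$ is retained, and hence $c^\top\beta^*\in\hat I_n$. $\square$

**Lemma S4.** *Choose $\tilde\beta\in\mathcal B_n$ within $1/n$ of $\beta_0$, and $z\in\mathcal Z_n$ within $1/n$ of $A/\{\pi s_0H(1)\}$. Uniformly in $i$ and $\beta\in\mathcal B_n$, with $t=\Omega_n^{3/2}(\beta-\beta_0)$,*
$$
E_0\widetilde F_i(y_i)\le\frac{A}{1+g(x_i)(x_i^\top t)^2}+o(1).
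$$

*Proof.* Use the notation of (3), and put $D=1+\rho(1-\xi^2)$ and $d=\sigma|m'-m|$. We have $f(m)=\xi/D$, $\int S_m^2\,dr=\pi/\sigma$ and $\int S_mS_{m'}\,dr=\pi\xi/\sigma$. Expanding the square gives
$$
f(m)^2+\frac{\sigma}{\pi\rho}\int f^2dr=\frac{1+1/\rho}{D}. \tag{S7}
$$
Our tuning values satisfy $A\sigma/(\pi\rho)=w_i\{1+o(1)\}$. In particular, $\rho\asymp\sigma\to\infty$. Since $1-\xi^2\ge C^{-1}\min(d^2,1)$,
$$
D\ge1+C^{-1}\rho\min(d^2,1)\ge C^{-1}\sqrt\rho\,\min(d,1). \tag{S8}
$$

Fix a small $\delta>0$, and let $U\subset(0,\infty)$ be the $\delta$-neighborhood of $\{m,m'\}$. For real $r\notin U$ and large $n$,
$$
|S_{m'}(r)-\xi S_m(r)|\le\frac{C\min(d,1)}{\sigma\delta}.
$$
This is immediate for $d\ge1$. For $d<1$, it follows from $|{\rm sinc}'(u)|\le2/|u|$ and $1-\xi\le d^2/6$.

Write $f=\{S_{m'}+\rho(S_{m'}-\xi S_m)\}/D$. By (S8), $f^2\le C/(\sigma\delta^2)$ outside $U$, and in particular on the negative half-line. Together with (S5) and $|m-m_i|\le C/n$, this gives
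$$
E_0\widetilde F_i(y_i)=E_0F_i(R_i)\le Af(m)^2+s_0\sup_Uh_i\int f^2dr+o(1).
$$
If $|m'-m|>\delta$, then $D\ge\rho/C$, and the right side is $o(1)$ by (S7). If $|m'-m|\le\delta$, then $s_0\sup_Uh_i/w_i$ is as close to one as we wish when $\delta$ is small. Applying (S7), and letting first $n\to\infty$ and then $\delta\to0$, we obtain
$$
E_0\widetilde F_i(y_i)\le A/D+o(1)\quad\text{uniformly.}
$$

It remains to evaluate $D$. For uniformity, it suffices to consider sequences of $(i,\beta)$ along which $|x_i^\top t|$ is bounded or tends to infinity. In the first case, $\Omega_n^{3/2}(m'-m)=J_ix_i^\top t+o(1)$ and $d\to0$. Hence
$$
D=1+\frac{\rho d^2}{3}+o(1)=1+\frac{zJ_i^3}{24}(x_i^\top t)^2+o(1)=1+g(x_i)(x_i^\top t)^2+o(1).
$$
In the second case, $|m'-m|\ge C^{-1}|x_i^\top(\beta-\tilde\beta)|$ and (S8) give $D\to\infty$. The claim follows in both cases. $\square$

Under $P_0$, Lemmas S3 and S4 show that on $\mathcal E_n$ every retained $\beta=\beta_0+t\Omega_n^{-3/2}$ satisfies
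$$
\frac1{\#\mathcal I}\sum_{i\in\mathcal I}\frac{A}{1+g(x_i)(x_i^\top t)^2}\ge1-\bar s-o(1). \tag{S9}
$$
Here $\mathcal I$ is the index set for the $\tilde\beta$ of Lemma S4, and the $o(1)$ term is deterministic and independent of $\beta$.

**Lemma S5.** *Consider either class $\mathcal P$ with its algorithm. Suppose that $\kappa>0$ has the following two properties.*

*(L) For every $|u|<\kappa$, there are $\beta_n\in\mathcal B$ and $P_n\in\mathcal P(\beta_n)$, for large $n$, with $c^\top\beta_n=c^\top\beta_0+u\Omega_n^{-3/2}$ and $\|P_n-P_0\|\to0$.*

*(U) For every $\kappa'>\kappa$ and all large $n$, under $P_0$, we have $\Omega_n^{3/2}(\hat I_n-c^\top\beta_0)\subset[-\kappa',\kappa']$ on $\mathcal E_n$.*

*Then (6) and (7) hold.*

*Proof.* If $I_n$ is honest at level $1-\alpha$, then (L) gives
$$
P_0(c^\top\beta_0+u\Omega_n^{-3/2}\in I_n)\ge1-\alpha-o(1)\qquad(|u|<\kappa).
$$
Integrate over $u$. Fubini's theorem and Fatou's lemma yield $\liminf\Omega_n^{3/2}E_0|I_n|\ge2(1-\alpha)\kappa$.

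Conversely, $|\hat I_n|$ is bounded and $\Omega_n^{3/2}P_0(\mathcal E_n^c)\to0$. Thus (U) gives $\limsup\Omega_n^{3/2}E_0|\hat I_n|\le2\kappa$. Reporting $\hat I_n$ with probability $(1-\alpha)/(1-1/n)$, and the empty set otherwise, is honest at level $1-\alpha$. This proves (6).

Finally, $\hat I_n$ is honest at level $1-1/n$. By (L), for each $0<u<\kappa$ it contains both points $c^\top\beta_0\pm u\Omega_n^{-3/2}$ with $P_0$-probability tending to one. Together with (U), this proves (7). $\square$

## S3 Proof of Theorem 2

Honesty is Lemma S3, so it suffices to verify (L) and (U). Let $g_*$ be the value of $g$ at a point where $e^{x^\top\beta_0}=\lambda_*$. The constant $\kappa$ of the theorem solves $A/(1+g_*\kappa^2)=1-\bar s$.

*Property (L).* Let $|u|<\kappa$. Apply Lemma S2 to the auxiliary model with only an intercept and true rate $\lambda_*$. It gives an alternative with rate $\lambda_*\exp(u\Omega_n^{-3/2})$ and an admissible common error distribution, whose total variation distance from the auxiliary truth tends to zero.

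Now thin the $i$th auxiliary count, keeping each unit independently with probability $\lambda_i/\lambda_*\le1$. The auxiliary truth becomes $P_0$. The alternative becomes a member of $\mathcal P^{\rm com}(\beta_n)$, where $\beta_n$ is $\beta_0$ with $u\Omega_n^{-3/2}$ added to the intercept. Thinning cannot increase total variation distance, so (L) holds.

*Property (U).* Work on $\mathcal E_n$, and let $\beta$ be retained. Write $u_i=x_i^\top(\beta_0-\beta)$, and let $d$ be $\beta_0-\beta$ without its first coordinate. By (5) and (S6),
$$
\Big|\frac1n\sum_i(x_i-\bar x)\Lambda(u_i)\Big|\le2n^{-1/3}.
$$
Under $P_0$, we have $\Lambda'\le-1/C$ on a fixed interval containing all the $u_i$. Take the inner product with $\beta_0-\beta$. Since the first coordinate of $x_i-\bar x$ is zero,
$$
2n^{-1/3}|d|\ge\frac1{2n^2}\Big|\sum_{i,j}(u_i-u_j)\{\Lambda(u_i)-\Lambda(u_j)\}\Big|\ge\frac{|d|^2}{C}.
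$$
The last inequality holds for large $n$ by the covariance assumption. Thus $|d|\le Cn^{-1/3}$, and $t=\Omega_n^{3/2}(\beta-\beta_0)$ satisfies $x_i^\top t=t_1+o(1)$ uniformly.

By (A1), for every $\delta>0$ the fraction of indices with $\lambda_i>\lambda_*-\delta$ is eventually bounded away from zero. Since $\#\mathcal I=o(n)$ and $\tilde\beta\to\beta_0$, it follows that $g(x_i)\to g_*$ uniformly over $i\in\mathcal I$. Then (S9) becomes
$$
A/(1+g_*t_1^2)\ge1-\bar s-o(1).
$$
Hence $|c^\top t|\le\kappa+o(1)$, which proves (U). Lemma S5 completes the proof. $\square$

## S4 Proof of Theorem 3

Honesty is again Lemma S3. The set $\mathcal S=\{t:s(t)\le\bar s\}$ is closed and symmetric, and it contains a neighborhood of the origin. If $|t_j|\to\infty$ and $t_j/|t_j|\to e$, then
$$
\limsup_j\{1-s(t_j)\}\le A\,G(x^\top e=0)<1-\bar s .
$$
Thus $\mathcal S$ is compact, and $\kappa=c^\top t^*\in(0,\infty)$ for some $t^*\in\mathcal S$.

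*Property (L).* The function $s$ is strictly increasing along rays from the origin, because $G(x^\top e\ne0)>0$ for $e\ne0$. Therefore $s(ut^*/\kappa)<\bar s$ for $|u|<\kappa$, and Lemma S2 applies.

*Property (U).* Let $t_n$ be any sequence satisfying (S9) with $\mathcal I=\{1,\dots,n\}$. Suppose that $|t_n|\to\infty$ and $t_n/|t_n|\to e$ along a subsequence. For every $\delta>0$, weak convergence bounds the upper limit of the left side of (S9) by $A\,G(|x^\top e|\le\delta)$. Letting $\delta\to0$ contradicts the design condition.

Hence $t_n$ is bounded. By (S9) and (A1), every limit point belongs to $\mathcal S$, so $\limsup|c^\top t_n|\le\kappa$. This proves (U), and Lemma S5 completes the proof. $\square$

## S5 Proof of Proposition 1

Choose distinct $u_1,\dots,u_k\in(-\kappa,\kappa)$. With $P_0$-probability tending to one, $I_n$ contains at most one of the points $c^\top\beta_0+u_j\Omega_n^{-3/2}$. Their $P_0$-probabilities of being covered therefore sum to at most $1+o(1)$.

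By (L), verified in Sections S3 and S4, the coverage probabilities under the $k$ corresponding alternatives also sum to at most $1+o(1)$. The worst-case coverage thus has upper limit at most $1/k$. Since $k$ is arbitrary, it tends to zero. $\square$
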